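# A rank threshold for the complexity of port-Hamiltonian representations of linear descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient-level stabilization results for port-Hamiltonian (pH) descriptor systems assume that a pH representation exists but is not known. This paper studies the cost of checking that assumption and producing a representation. For $n$ state variables, the answer depends on the rank of the matrix obtained by stacking $E$, $A$ and $C$. If the rank is $n$, as it is whenever output feedback can make the system regular, both tasks can be done exactly in strongly polynomial time. No regularity, controllability or observability is needed, and no eigenvalue is computed. If the rank is $n-1$, existence is at least as hard to decide as the sum-of-square-roots problem, and an integer system may have only irrational representations. A test for this rank whose number of arithmetic operations is polynomial in the dimensions would violate the usual average-case assumption that factoring is hard for polynomial-size circuits. The same conditional lower bound follows for semidefinite feasibility.

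## 1 Introduction

We study descriptor systems
$$E\dot x=Ax+Bu,\qquad y=Cx,\tag{1.1}$$
with constant coefficients $E,A\in\mathbb R^{n\times n}$ and $B,C^T\in\mathbb R^{n\times m}$. The pencil $sE-A$ may be singular.

Static output-feedback stabilization is NP-hard even for $E=I$ (Ahmadi et al., 2026; Löfberg, 2026). For systems in port-Hamiltonian (pH) form, Chu and Mehrmann (2024a) reduced it to rank conditions. Shi and Zhang (2025) expressed these conditions through $E,A,B,C$ alone, assuming that some pH representation exists. Their motivation is that a representation may be expensive to find, and they leave the verification of the assumption open.

Existence is understood for several classes. Cherifi et al. (2024) relate it to the Kalman–Yakubovich–Popov (KYP) inequality. Chu and Mehrmann (2024b) settle the regular, completely controllable and completely observable case. For $E=I$, Beattie et al. (2022) treat nonminimal systems, and Hughes (2017) characterizes the existence of a semidefinite storage matrix. The constructions in these works rest on matrix inequalities, invariant subspaces or spectral factors. They do not give an exact representation after finitely many arithmetic operations. Semidefinite programming does not fill this gap, since no polynomial-time algorithm is known for exact semidefinite feasibility (Ramana, 1997).

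We show that the cost is governed by the condition
$$\operatorname{rank}\begin{bmatrix}E\\A\\C\end{bmatrix}=n.\tag{1.2}$$
It holds whenever some closed-loop pair $(E+BFC,A-BKC)$ is regular. The results are as follows.

1. Under (1.2), a strongly polynomial algorithm decides whether (1.1) is pH and, if so, computes a representation (Theorem 4.1). The bound on its operation count depends only on $n$ and $m$, and its output lies in the field generated by the coefficients.

2. If the rank in (1.2) is $n-1$, the decision problem is hard for the sum-of-square-roots problem. Any arithmetic test with a data-independent bound on its operation count must lengthen numbers by an exponential factor. A polynomial operation count is impossible unless factoring is easy in the sense of Theorem 5.1(iii). Rational representations may also fail to exist (Example 5.1).

3. The same three lower bounds hold for the existence of a nonnegative quadratic storage function, and for semidefinite feasibility (Corollary 5.1).

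Section 2 fixes the problem and the model of computation. Section 3 constructs storage matrices for explicit discrete-time systems, and Section 4 reduces descriptor systems to that case. Section 5 proves the lower bounds. An auxiliary scalar construction is given in the appendix.

**Notation.** We write $X\ge0$ ($X>0$) for symmetric positive semidefinite (definite) matrices, $M^\dagger$ for the Moore–Penrose inverse, and $X[v]=v^*Xv$. A real quadratic form is identified with its symmetric matrix and extended to complex vectors as a Hermitian form. We often use that a semidefinite form vanishes only on its kernel. Blocks of partitioned matrices may be void.

## 2 Problem formulation and preliminary results

We use the same notion of representation as Shi and Zhang (2025). In particular, $Q$ may be singular.

**Definition 2.1.** A *pH representation* of (1.1) consists of $J,R,Q\in\mathbb R^{n\times n}$ and $G,P\in\mathbb R^{n\times m}$ such that
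$$A=(J-R)Q,\qquad B=G-P,\qquad C=(G+P)^TQ,$$
$$Q^TE=E^TQ\ge0,\quad Q^TJQ=-(Q^TJQ)^T,\quad Q^TRQ\ge0,\quad Q^TP=0.$$

**Problem 2.1.** Given $E,A,B,C$, decide whether a pH representation exists, and compute one if it does.

The *length* of a fraction in lowest terms is the number of bits of the larger of its numerator and denominator.

**Definition 2.2.** An *arithmetic algorithm* is a deterministic algorithm that acts on its input numbers and the constants $0,1$ by $+,-,\times,\div$ and sign tests. It is *direct* if there is a polynomial $\varpi$ such that, on inputs consisting of $\nu$ real numbers,

(i) it stops after at most $\varpi(\nu)$ steps;

(ii) if the inputs are fractions of length at most $L$, every computed number has length at most $\varpi(\nu)L$.

A direct algorithm is strongly polynomial. On rational data it therefore also runs in polynomial time on a Turing machine. The following tasks have classical direct algorithms (Edmonds, 1967; Basu et al., 2006, Chapters 8–11).

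- **(T1)** Computing kernels, complements, solutions of linear systems, Moore–Penrose inverses and characteristic polynomials; testing $X\ge0$; and factoring $X\ge0$ as $L\Lambda L^T$ with $\Lambda\ge0$ diagonal.
- **(T2)** Computing sums and products of lists of polynomials in one or two variables; and, in one variable, remainders, greatest common divisors, square-free factorizations and minors of rational matrices.
- **(T3)** Deciding whether a system of polynomial equations and inequalities in at most two real variables is solvable.

A fixed number of stages, each consisting of polynomially many independent calls to direct algorithms, is again direct.

The first lemma is the familiar KYP form of Definition 2.1; compare Cherifi et al. (2024).

**Lemma 2.1.** A matrix $Q$ belongs to a pH representation of (1.1) if and only if
$$Q^TE=E^TQ\ge0,\quad Q^TA+A^TQ\le0,\quad B^TQ=C,\quad \ker Q\subseteq\ker A.\tag{2.1}$$
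The other matrices can then be computed directly.

**Proof.** Necessity follows by substitution. Conversely, the last condition gives $A=AQ^\dagger Q$. Let $J$ and $-R$ be the skew-symmetric and symmetric parts of $AQ^\dagger$, and take $G=B$, $P=0$. ∎

We call a solution of (2.1) a *certificate*. For nonsingular $S,T$, the certificates of $(SET,SAT,SB,CT)$ are the matrices $S^{-T}QT$.

**Lemma 2.2.** A real rational function $f(y)$ that is nonnegative on $\mathbb R$ away from its poles can be written, by a direct algorithm, as $\sum_i\lambda_if_i(y)^2$ with $\lambda_i\ge0$ and $f_i\in\mathbb R(y)$.

The existence of such a decomposition over the coefficient field goes back to Artin (1927). Algorithms of polynomial bit complexity are analyzed by Magron et al. (2019) and Bender et al. (2025). Their operation counts depend on the data, so we prove Lemma 2.2 in Appendix A.

## 3 Direct computation of storage matrices

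Consider an explicit system $x^+=\mathcal Ax+\mathcal Bu$ with $x\in\mathbb R^n$, and a quadratic form $M(x,u)$. A symmetric matrix $X$ is a *storage matrix* if
$$\Delta_X(x,u):=M(x,u)+X[x]-X[x^+]\ge0\quad\text{for all }x,u.$$

In the controllable case, we first find a storage matrix for a system with additional states and then eliminate them. The elimination plays the role of the theorem of Cassels (1964) on removing denominators from sums of squares.

**Lemma 3.1.** If $(\mathcal A,\mathcal B)$ is controllable and a storage matrix exists, then one can be computed directly.

**Proof.** *Step 1: A rectangular factorization.* Put
$$\Xi(z)=\begin{bmatrix}(zI-\mathcal A)^{-1}\mathcal B\\I\end{bmatrix},\qquad \Pi(z)=\Xi(1/z)^TM\,\Xi(z).$$
The vector $(x,u)=\Xi(z)u$ has $x^+=zx$. Hence $\Pi\ge0$ on the unit circle, apart from finitely many points.

Apply symmetric Gaussian elimination over $\mathbb R(z)$. By semidefiniteness, a diagonal entry that vanishes identically has a zero row and can be skipped. We obtain
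$$\Pi(z)=\sum_j\pi_j(z)\,\ell_j(1/z)^T\ell_j(z).$$
The scalars $\pi_j$ and the entries of the rows $\ell_j$ are quotients of minors of $\Pi$. Each $\pi_j$ is nonnegative on the circle and satisfies $\pi_j(1/z)=\pi_j(z)$.

Substitute $z=(1+s)/(1-s)$, so that $z\mapsto1/z$ becomes $s\mapsto-s$. Then $\pi_j=r(s^2)$, where $r(-y^2)\ge0$ for real $y$. By Lemma 2.2, $r(-y^2)=\sum\lambda_if_i(y)^2$. Write $f_i=e_i(y^2)+y\,o_i(y^2)$ and average over $\pm y$. This gives
$$\pi_j=\sum_i\lambda_i\bigl(e_i(-s^2)^2-s^2o_i(-s^2)^2\bigr),$$
a nonnegative combination of products $g(-s)g(s)$. Consequently,
$$\Pi(z)=W(1/z)^T\Lambda W(z),$$
with $W$ real rational and $\Lambda\ge0$ constant. Multiplying $W$ by a power of $1/z$ makes it proper.

*Step 2: Storage for an enlarged system.* Drive a realization of $W$ and the given system by the same input, and restrict the joint system to its reachable subspace. This subspace projects onto the $x$-space. It therefore has coordinates $\xi=(x,w)$ in which
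$$x^+=\mathcal Ax+\mathcal Bu,\qquad w^+=\mathcal A_1x+\mathcal A_2w+\mathcal B_2u.$$
Let $h(\xi,u)$ be the output of $W$, and put $N(\xi,u)=M(x,u)-\Lambda[h(\xi,u)]$.

By Step 1 and Parseval's identity, $N$ sums to zero along every finite trajectory from $0$ to $0$. Every state can be steered to $0$, so the sum along a trajectory from $0$ to $\xi$ depends only on $\xi$. Choosing the inputs linearly in $\xi$ shows that this sum is a quadratic form $V[\xi]$. Thus the linear equation $N(\xi,u)=V[\xi^+]-V[\xi]$ has a symmetric solution $V$, which we compute. It satisfies
$$\Delta_V(x,w,u):=M(x,u)+V[\xi]-V[\xi^+]=\Lambda[h]\ge0.$$

*Step 3: Elimination of $w$.* Partition $V$ according to $(x,w)$. Fix $\zeta$ on the unit circle such that neither $\zeta$ nor $\bar\zeta$ is an eigenvalue of $\mathcal A_2$.

Let $V_{22}v=0$ and $w=(\zeta I-\mathcal A_2)^{-1}v$. Since $\mathcal A_2w=\zeta w-v$, we have $\Delta_V(0,w,0)=0$. Hence $(0,w,0)\in\ker\Delta_V$, and in particular
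$$V_{22}w=\mathcal A_2^TV_{22}\mathcal A_2w=\zeta\mathcal A_2^TV_{22}w.$$
It follows that $V_{22}w=0$. So the resolvent maps $\ker V_{22}$ into itself, and therefore onto itself. Thus $\ker V_{22}$ is $\mathcal A_2$-invariant, and $(0,v,0)\in\ker\Delta_V$ for every $v\in\ker V_{22}$. The latter statement means that
$$(0,v)^TV\xi=(0,\mathcal A_2v)^TV\xi^+\quad\text{for all }\xi,u.$$
Iterating along a trajectory from $\xi$ to $0$ gives $(0,v)^TV=0$. Therefore
$$V[\xi]=X[x]+V_{22}[w-Kx],\qquad X=V_{11}-V_{12}V_{22}^\dagger V_{21},\quad K=-V_{22}^\dagger V_{21}.$$
Given $(x,u)$, the equation $w^+-Kx^+=\zeta(w-Kx)$ has a complex solution $w$. For this $w$, we get $\Delta_X(x,u)=\Delta_V(x,w,u)\ge0$. ∎

For the rest of this section, let
$$M(x,u)=|u|^2-|\mathcal Cx+\mathcal Du|^2.\tag{3.1}$$
The next lemma removes the kernel of a storage matrix. It examines trajectories without dissipation, which are also central in Hughes (2017).

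**Lemma 3.2.** Suppose that the spectrum of $\mathcal A$ lies in the open unit disc and that a storage matrix $X_*>0$ for (3.1) exists. From any storage matrix $X$, a positive definite one can be computed directly, without knowledge of $X_*$.

**Proof.** Since $X-\mathcal A^TX\mathcal A\ge0$, stability gives $X\ge0$. Let $\mathcal K=\ker\Delta_X$. If $Xv=0$, then $\Delta_X(v,0)=-|\mathcal Cv|^2-X[\mathcal Av]$. Hence
$$(v,0)\in\mathcal K\quad\text{and}\quad X\mathcal Av=0.\tag{3.2}$$

Take a basis of $\mathcal K$, and collect the corresponding vectors $x$ and $x^+$ as the columns of $U_0$ and $U_1$. Let $\chi$ be the characteristic polynomial of $\mathcal A$. Define the $\mathbb R[z]$-modules
$$\mathcal M=\mathbb R[z]^n/\operatorname{im}(zU_0-U_1),\qquad \mathcal M'=\mathcal M/\chi^n\mathcal M.$$
The second is a quotient of a real vector space of dimension $n^3$ by an explicitly spanned subspace. We can thus compute the matrix $Z$ of multiplication by $z$ on $\mathcal M'$, and the matrix $T$ of the natural map $\mathbb R^n\to\mathcal M'$. By construction,
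$$\chi(Z)^n=0,\qquad Tx^+=ZTx\quad\text{for }(x,u)\in\mathcal K.\tag{3.3}$$

We claim that $T$ is injective on $\ker X$. Let $Xv=0$ and $Tv=0$. By (3.2), $z^jv=\mathcal A^jv$ in $\mathcal M$, so $\chi v=0$ there. Also $v=\chi^n\mu$ for some $\mu\in\mathcal M$, whence $\chi^{n+1}\mu=0$.

The torsion submodule of $\mathcal M$ has real dimension at most $n$, because the product of the nonzero invariant factors of $zU_0-U_1$ divides a nonzero minor. Hence $\chi^n\mu=0$, that is, $v=0$ in $\mathcal M$. Writing $v=(zU_0-U_1)\sum_{j=0}^qw_jz^j$ gives
$$v=-U_1w_0,\qquad U_0w_j=U_1w_{j+1}\ \ (j<q),\qquad U_0w_q=0.$$
Put $H=X_*-X$. On $\mathcal K$ we have $H[x]-H[x^+]=\Delta_{X_*}\ge0$. Therefore
$$X_*[v]=H[U_1w_0]\le H[U_0w_0]=H[U_1w_1]\le\dots\le H[U_0w_q]=0.$$
So $v=0$, which proves the claim.

By (3.3), the equation $Y-Z^TYZ=I$ has a unique solution, and $Y>0$. By the claim, $X_\varepsilon=X+\varepsilon T^TYT>0$ for all $\varepsilon>0$. The linear function $e=Tx^+-ZTx$ vanishes on $\mathcal K$, so $|e|^2\le c_1\Delta_X$ for some $c_1$. Moreover, for some $c_2$,
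$$Y[Tx]-Y[Tx^+]=|Tx|^2-2e^TYZTx-Y[e]\ge-c_2|e|^2.$$
Thus $\Delta_{X_\varepsilon}\ge0$ for all small $\varepsilon>0$.

Semidefiniteness is determined by the signs of the coefficients of the characteristic polynomial. For $\Delta_{X_\varepsilon}$, these coefficients are polynomials in $\varepsilon$. Cauchy's root bound, applied to the nonzero ones, gives an explicit $\varepsilon>0$ below all their positive roots. This $\varepsilon$ is admissible. ∎

**Theorem 3.1.** Let $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ be arbitrary. If a positive definite storage matrix for (3.1) exists, then one can be computed directly.

**Proof.** Let $X_*>0$ be a storage matrix. This means that
$$\mathcal S=\begin{bmatrix}\mathcal A&\mathcal B\\\mathcal C&\mathcal D\end{bmatrix}$$
is a contraction for the inner product $\operatorname{diag}(X_*,I)$.

*Step 1: Eigenvalues on the circle.* If $\mathcal Av=\lambda v$ with $|\lambda|=1$, then $\mathcal Cv=0$ and $\mathcal S$ preserves the norm of $(v,0)$. Hence the adjoint of $\mathcal S$ maps $(v,0)$ to $(\bar\lambda v,0)$. The system therefore splits orthogonally into two parts. One is an isolated system $x^+=\mathcal A_0x$, with $\mathcal A_0$ similar to an orthogonal matrix. The other has its spectrum in the open disc.

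The two state spaces are the kernel and the image of $\chi_0(\mathcal A)$, where $\chi_0=\gcd(\chi(z),z^n\chi(1/z))$ and $\chi$ is the characteristic polynomial of $\mathcal A$. So the splitting can be computed directly.

For the first part, let $\Phi(X)=\mathcal A_0^TX\mathcal A_0$. Project $I$ onto $\ker(\mathrm{id}-\Phi)$ along $\operatorname{im}(\mathrm{id}-\Phi)$. The result is the Cesàro limit of the uniformly positive definite matrices $\Phi^j(I)$. It is thus a positive definite storage matrix for that part.

*Step 2: The stable part.* We may now assume that the spectrum of $\mathcal A$ lies in the open disc. Choose coordinates whose first block spans the reachable subspace. The restriction of $X_*$ is a storage matrix for the reachable subsystem. Lemmas 3.1 and 3.2 therefore yield a storage matrix $X_c>0$ for that subsystem.

Adjoints of contractions are contractions. Hence $X>0$ is a storage matrix for $\mathcal S$ if and only if $X^{-1}$ is one for $\mathcal S^T$. In $\mathcal S^T$, the second block of states influences neither the first block nor the output. So $\operatorname{diag}(X_c^{-1},0)$ is a storage matrix for $\mathcal S^T$, and $X_*^{-1}$ is a positive definite one. Apply Lemma 3.2 to $\mathcal S^T$ and invert the result. ∎

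## 4 Coefficient-level construction of pH representations

We now pass to descriptor systems. A Cayley transform turns the dynamic part into an explicit system, and the remaining rows of the certificate are found from linear equations.

**Theorem 4.1.** There is a direct algorithm that solves Problem 2.1 for all systems (1.1) satisfying (1.2). In particular, if such a system is pH, it has a representation over the field generated by its coefficients.

**Proof.** Assume first that a certificate exists.

*Step 1: Reduction to nonsingular certificates.* Put $\mathcal N=\ker A\cap\ker C$. By (1.2), $E$ is injective on $\mathcal N$. For any certificate $Q$, we have $\ker Q\subseteq\mathcal N$ and $Q^TE\ker Q=0$. Comparing dimensions gives
$$\ker Q^T=E\ker Q.\tag{4.1}$$
For $x\in\mathcal N$, the form $Q^TA+A^TQ$ vanishes at $x$. Thus $A^TQx=0$, and also $B^TQx=0$.

Let the columns of $V$ be a basis of a complement of $\ker Q$ in $\mathcal N$. By (4.1) and the injectivity of $E$ on $\mathcal N$, the matrix $H=V^TE^TQV$ is positive definite. Set
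$$Q'=Q-QVH^{-1}V^TE^TQ.$$
Then $A^TQ'=A^TQ$, $B^TQ'=C$, $E^TQ'\ge0$ and $\ker Q'=\mathcal N$. So $Q'$ is a certificate, and $\ker Q'^T=E\mathcal N$.

Choose bases of the state and equation spaces that end with bases of $\mathcal N$ and $E\mathcal N$. This requires only the coefficients, and gives
$$E=\begin{bmatrix}\hat E&0\\ *&I\end{bmatrix},\quad A=\begin{bmatrix}\hat A&0\\ *&0\end{bmatrix},\quad B=\begin{bmatrix}\hat B\\ *\end{bmatrix},\quad C=\begin{bmatrix}\hat C&0\end{bmatrix},\quad Q'=\begin{bmatrix}\hat Q&0\\0&0\end{bmatrix}.$$
Here $\hat Q$ is a nonsingular certificate of $(\hat E,\hat A,\hat B,\hat C)$. Conversely, any nonsingular certificate of this subsystem, padded with zeros, is a certificate of (1.1). We continue with the subsystem and drop the hats.

*Step 2: Restoring (1.2).* The subsystem may violate (1.2). For a nonsingular certificate, (2.1) shows that
$$Ex=0,\ Ax=0,\ Cx=0\iff (Qx)^T\begin{bmatrix}E&A&B\end{bmatrix}=0.$$
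In suitable bases, the system therefore ends with equally many zero equations and absent variables, and $Q$ is block lower triangular. Deleting these equations and variables leaves a system that satisfies (1.2) and has a nonsingular certificate. Any such certificate $\hat Q$ extends to $\operatorname{diag}(\hat Q,I)$.

We may thus assume that (1.2) holds and that a nonsingular certificate $Q_*$ exists. We must compute a nonsingular one.

*Step 3: The Cayley transform.* Choose bases with $E=\operatorname{diag}(I_r,0)$. Let $A_1,A_2$ and $B_1,B_2$ be the block rows of $A$ and $B$. Then $Q_*$ is block lower triangular, with leading block $X_*>0$. On the space
$$\mathcal V=\{(x,u):A_2x+B_2u=0\}$$
consider the linear functions $\xi=[I_r\ \ 0]x$, $\eta=A_1x+B_1u$ and $y=Cx$. Since $u^Ty-\xi^TX_*\eta=-x^TQ_*^TAx$ on $\mathcal V$, the inequality
$$u^Ty-\xi^TX\eta\ge0\quad\text{on }\mathcal V\tag{4.2}$$
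holds for $X=X_*$.

If $\xi=\eta$ and $u=-y$, this inequality forces all four vectors to vanish, and (1.2) then gives $x=0$. As $\dim\mathcal V\ge r+m$, the map
$$(x,u)\mapsto(\xi-\eta,\ u+y)\tag{4.3}$$
is a bijection from $\mathcal V$ onto $\mathbb R^{r+m}$. We can therefore compute matrices such that, on $\mathcal V$,
$$\begin{bmatrix}\xi+\eta\\u-y\end{bmatrix}=\begin{bmatrix}\mathcal A&\mathcal B\\\mathcal C&\mathcal D\end{bmatrix}\begin{bmatrix}\xi-\eta\\u+y\end{bmatrix}.$$
For this system and the form (3.1), $\Delta_X=4(u^Ty-\xi^TX\eta)$. Theorem 3.1 now produces a solution $X>0$ of (4.2).

*Step 4: The port condition.* For $u_0\in\ker B_2$, we have $C^Tu_0=Q_*^TBu_0=(X_*B_1u_0,0)$. So the vector $X_*B_1u_0$ is known. Let $\mathcal X_0=\xi(\mathcal V)$. We claim that the linear equations
$$X'\xi=X\xi\ \ (\xi\in\mathcal X_0),\qquad X'B_1u_0=X_*B_1u_0\ \ (u_0\in\ker B_2)\tag{4.4}$$
have a solution $X'>0$.

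Suppose that an element of $\mathcal V$ has $\xi=0$, $y=0$ and $\eta=\eta_0$. It then lies in the kernel of the form (4.2) for both $X$ and $X_*$. Polarizing and subtracting gives
$$\xi^T(X-X_*)\eta_0=0\quad\text{for all }\xi\in\mathcal X_0.\tag{4.5}$$
The element $(0,u_0)$ shows that (4.5) holds for $\eta_0=B_1u_0$.

It also holds for every $\eta_0$ in the $X_*$-orthogonal complement $\mathcal X_1$ of $\mathcal X_0$. Indeed, take the element that (4.3) maps to $(-\eta_0,0)$. For this element, (4.2) with $X_*$ reads $-|y|^2-X_*[\xi]\ge0$. Hence $\xi=0$, $y=0$ and $\eta=\eta_0$.

Thus both $X$ and $X_*$ are block diagonal as forms on $\mathcal X_0\oplus\mathcal X_1$. Let $X'$ have the first block of $X$ and the second block of $X_*$. By (4.5), it satisfies (4.4), proving the claim.

Write (4.4) as $X'U=W$ with known $U,W$. Because a positive definite solution exists,
$$W(U^TW)^\dagger W^T+I-UU^\dagger$$
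is also a positive definite solution. Replace $X$ by this matrix. The first half of (4.4) shows that (4.2) is preserved.

*Step 5: The remaining rows.* Transform the algebraic equations so that
$$B_2=\begin{bmatrix}B_3\\0\end{bmatrix},\qquad A_2=\begin{bmatrix}A_3\\A_4\end{bmatrix},$$
with $B_3$ of full row rank. We construct the corresponding block rows $Q_1,Q_3,Q_4$ of $Q$. Put $Q_1=[X\ \ 0]$. By Step 4, the equation
$$B_3^TQ_3=C-B_1^TQ_1$$
is solvable, and its solution is unique. The last $n-r$ columns of $Q_3$ do not depend on $X$. They therefore form a set of rows of the nonsingular trailing block of $Q_*$. Hence the rows of $Q_1$ and $Q_3$ together are linearly independent.

The form
$$q(x)=-(Q_1x)^TA_1x-(Q_3x)^TA_3x$$
is nonnegative on $\ker A_4$, because there it equals the left side of (4.2) for any $u$ with $B_3u=-A_3x$. Put
$$\tilde q(x)=q\bigl((I-A_4^\dagger A_4)x\bigr)+|A_4x|^2\ge0.$$
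Since $q-\tilde q$ vanishes on $\ker A_4$, the linear equation $q(x)-\tilde q(x)=(Q_4x)^TA_4x$ has a solution $Q_4$. The resulting matrix $Q$ satisfies
$$E^TQ=\operatorname{diag}(X,0),\qquad B^TQ=C,\qquad -x^TQ^TAx=\tilde q(x).$$

Suppose that $Qx=0$. Then $Ex=0$, $Cx=0$ and $\tilde q(x)=0$. The last equality gives $A_4x=0$ and $Q^TAx=0$. Independence of the rows of $Q_1,Q_3$ now yields $Ax=0$, so $x=0$ by (1.2). Thus $Q$ is a nonsingular certificate.

*Step 6: Decision and cost.* The construction consists of a fixed number of direct stages. Run it on an arbitrary input satisfying (1.2), testing nonnegativity by (T3) before each use of Lemma 2.2. Answer "no" if such a test fails, a required dimension or rank is wrong, a linear system is inconsistent, or the final matrix violates (2.1). The cost bounds hold for every input. By Steps 1–5, no failure occurs when a certificate exists. Lemma 2.1 completes the proof. ∎

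The proof is summarized in the following procedure.

> **Algorithm 1: Direct construction of a pH representation**
>
> **Input:** $E,A,B,C$ satisfying (1.2).
> **Output:** a pH representation, or the answer that none exists.
>
> 1. Perform the two deflations of Steps 1 and 2.
> 2. Form the Cayley transform and compute $X>0$ by Theorem 3.1.
> 3. Correct $X$ by (4.4), and solve for $Q_3$ and $Q_4$.
> 4. Undo the transformations and check (2.1).
> 5. If any step has failed, answer "no". Otherwise apply Lemma 2.1.

For stabilization, the hypothesis (1.2) costs nothing. Call a matrix pair *admissible* if it is regular, impulse-free and asymptotically stable.

**Corollary 4.1.** For arbitrary $E,A,B,C$, a direct algorithm decides whether the following two statements both hold: (1.1) is pH, and some gain $K$ makes $(E,A-BKC,B,C)$ admissible and pH. If they do, it returns such a gain and a closed-loop representation.

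**Proof.** A regular closed loop requires (1.2). Check this condition and apply Theorem 4.1. For a pH system, Theorem 3.1 of Shi and Zhang (2025) states that if some gain is suitable, then so is every $K>0$. It remains to test whether $\det(sE-A+BC)$ is a Hurwitz polynomial of degree $\operatorname{rank}E$. The Hurwitz determinants do this directly. Finally, an open-loop certificate also satisfies (2.1) with $A-BC$ in place of $A$. ∎

## 5 Lower bounds when the rank drops by one

We show that (1.2) cannot be relaxed even by one. Given linear maps $U,Y:\mathbb R^{2k}\to\mathbb R^{k+1}$, consider
$$\dot\xi=w,\qquad 0=-U(\xi,w)+u,\qquad y=Y(\xi,w),\tag{5.1}$$
with state $(\xi,w,\zeta)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. This is a system (1.1) with $n=2k+1$ and $m=k+1$, and the rank in (1.2) is $n-1$. Put $\sigma(\xi,w)=U(\xi,w)^TY(\xi,w)$.

The next lemma is a case of the maximal-storage argument of Willems (1971).

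**Lemma 5.1.** Suppose that $\sigma=\theta|w-D\xi|^2+\xi^TX_+w$, where $\theta>0$, $D>0$ and $X_+$ is symmetric. Every certificate of (5.1) has the form $Q(\xi,w,\zeta)=(X\xi,Y(\xi,w))$, with
$$X\ge0,\qquad \sigma(\xi,w)-\xi^TXw\ge0\quad\text{for all }\xi,w.\tag{5.2}$$
Every solution of (5.2) satisfies $X\le X_+$. If $X_+\ge0$, then $X=X_+$ solves (5.2). It gives a certificate provided that $X_+\xi=0$ and $Y(\xi,w)=0$ together imply $\xi=w=0$.

**Proof.** The first three conditions in (2.1) are equivalent to the stated form of $Q$ and (5.2). Let $\xi$ be an eigenvector of $X_+-X$ with eigenvalue $\lambda$. Taking $w=D\xi$ in (5.2) gives $\lambda D[\xi]\ge0$, so $\lambda\ge0$. For $X=X_+$, the form in (5.2) is $\theta|w-D\xi|^2$. Under the last hypothesis, $\ker Q$ is the $\zeta$-axis, which lies in $\ker A$. ∎

The *sum-of-square-roots problem* asks whether $\sum_{i=1}^k\sqrt{a_i}\ge b$ for given positive integers. It is not known to be in NP (see Allender et al., 2009). We encode its version with real inputs. Put
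$$c_i=1-a_i,\qquad \gamma=\sum_i(1+a_i)-2b,\qquad \mathcal O=\{(a,b):\text{all }a_i>1,\ \gamma>0\}.$$
For $(a,b)\in\mathcal O$, define
$$Y(\xi,w)=(w+\xi,\ c^Tw),\qquad U(\xi,w)=\bigl(w+\operatorname{diag}(a)\xi,\ -c^T\xi/\gamma\bigr).\tag{5.3}$$

**Lemma 5.2.** For the data (5.3), the following are equivalent: (5.1) is pH; (5.2) is solvable; $\sum_i\sqrt{a_i}\ge b$.

**Proof.** Lemma 5.1 applies with $\theta=1$, $D=\operatorname{diag}(\sqrt{a_i})$ and $X_+=(I+D)^2-cc^T/\gamma$. Now $X_+\ge0$ if and only if
$$\gamma\ge c^T(I+D)^{-2}c=\sum_i(1-\sqrt{a_i})^2,$$
which is equivalent to $\sum_i\sqrt{a_i}\ge b$. If $Y(\xi,w)=0$, then $w=-\xi$ and $c^T\xi=0$. In that case $X_+\xi=0$ implies $\xi=w=0$. ∎

The next lemma uses the standard generic-path argument of algebraic complexity theory. An arithmetic test sees only the $a_i$, so it must treat all $2^k$ choices of square roots alike.

**Lemma 5.3.** Suppose that an arithmetic algorithm decides $\sum_i\sqrt{a_i}\ge b$ on $\mathcal O$ in at most $T$ steps. Then, on a path followed by a nonempty open set of inputs, it computes a nonzero $f\in\mathbb Q(a,b)$ whose reduced numerator or denominator $F$ satisfies
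$$F\Bigl(x_1^2,\dots,x_k^2,\ \sum_i\epsilon_ix_i\Bigr)\equiv0\quad\text{for all }\epsilon\in\{\pm1\}^k.\tag{5.4}$$

**Proof.** The computation tree is finite. Call a node generic if it is reached by a nonempty open set of inputs. The values computed at generic nodes are rational functions of $(a,b)$. Let $\Phi$ be the product of the reduced numerators and denominators of the nonzero ones.

If $\Phi(a,b)\ne0$, induction along the computation shows that all nearby inputs follow the same path. The answer is then locally constant. Hence $\Phi$ vanishes wherever $b=\sum_i\sqrt{a_i}$ and all $a_i>1$, since these points lie in $\mathcal O$ and the answer changes there.

Thus the polynomial $\Phi(x_1^2,\dots,x_k^2,\sum_ix_i)$ is zero, and the same holds for one factor $F$ of the product. Replacing $x_i$ by $\epsilon_ix_i$ gives (5.4). ∎

Part (iii) below uses the connection between factoring and easily computed polynomials with many roots. We take this idea from Lipton (1994); see also Shub and Smale (1995).

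**Theorem 5.1.** Consider the problem of deciding whether (1.1) is pH when the rank in (1.2) equals $n-1$.

(i) The sum-of-square-roots problem reduces in polynomial time to its instances with rational coefficients.

(ii) No direct algorithm decides it. More precisely, let $n=2k+1$ and $m=k+1$. Any arithmetic test whose step count is bounded for these dimensions lengthens some rational inputs by a factor of at least $2^k-o(1)$, as their length tends to infinity.

(iii) Suppose that an arithmetic algorithm decides it for real coefficients in $(n+m)^{O(1)}$ steps, with no restriction on lengths. Then, for infinitely many $j$, a randomized Boolean circuit of size $j^{O(1)}$ factors $pq$ with probability at least $j^{-O(1)}$. Here $p$ and $q$ are independent, uniformly chosen primes with $j$ and $j+1$ bits.

**Proof.** (i) Move the terms with $a_i=1$ to the right-hand side; we may assume that some terms remain. If $\gamma\le0$, the answer is "no", since $\sqrt{a_i}<(1+a_i)/2$. Otherwise use Lemma 5.2.

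(ii) Compose the test with (5.3) and apply Lemma 5.3. By (5.4), $F$ has degree at least $2^k$ in $b$. Choose a rational $a$ in the projection of the open set such that the numerator and denominator of $f$ remain coprime and keep their degrees in $b$. Then $f(a,\cdot)$ has degree at least $2^k$, and it is computed for all $b$ in an interval.

For a fixed $g\in\mathbb Q(b)$ of degree $e$, the length of $g(b)$ is $e$ times the length of $b$, up to a bounded error (Silverman, 2007, Theorem 3.11). The entries of (5.3) have degree at most one in $b$. Taking rational $b$ of increasing length in the interval proves (ii).

(iii) Apply Lemma 5.3 with $T=k^{O(1)}$, and carry numerators and denominators separately along the path. After substituting $a_i=x_i^2$, we obtain a nonzero polynomial $\Psi\in\mathbb Z[x,b]$ that vanishes on all the hyperplanes $b=\sum_i\epsilon_ix_i$. It is computed from $1,x,b$ by at most $s$ additions, subtractions and multiplications, where $k\le s=k^{O(1)}$.

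Let $\pi_j$ be the probability that $\Psi(x,b)\equiv0\pmod p$, where $p$ is a random $j$-bit prime and $(x,b)$ is uniform modulo $p$. We take $k$ large.

For odd $p$, the $2^k$ residues $b-\sum_i\epsilon_ix_i$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of them is zero is at most $p/2^k$. Hence $\pi_{k-2}\ge3/4$.

On the other hand, $\deg\Psi\le2^s$, and the coefficients of $\Psi$ have modulus at most $2^{2^s}$. A fixed nonzero coefficient thus has at most $2^s$ prime divisors, whereas there are $\Omega(2^{2s}/s)$ primes with $2s$ bits. For every other such prime, the Schwartz–Zippel lemma bounds the probability of vanishing by $2^s/p$. Hence $\pi_{2s}\le1/4$.

It follows that $\pi_j-\pi_{j+1}\ge1/(4s)$ for some $j$ with $k-2\le j<2s$. Given $pq$, evaluate $\Psi$ at a random point modulo $pq$. With probability at least $\pi_j-\pi_{j+1}$, the value is divisible by $p$ but not by $q$. Its greatest common divisor with $pq$ is then $p$. Finally, $s=j^{O(1)}$, and $j\to\infty$ as $k\to\infty$. ∎

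Condition (5.2) says that $\frac12X[\xi]$ is a nonnegative storage function for $\dot\xi=w$ with supply rate $\sigma$. It is also a linear matrix inequality. The proof above therefore gives the following.

**Corollary 5.1.** Parts (i) and (iii) of Theorem 5.1, and the nonexistence of a direct algorithm, also hold for

(a) deciding whether a controllable linear system has a nonnegative quadratic storage function for a given quadratic supply rate;

(b) deciding the feasibility of a linear matrix inequality.

**Remark 5.1.** Problem (a) goes back to Willems (1971). The criterion of Trentelman and Rapisarda (2001) uses a Pick matrix built from spectral zeros, and the corollary shows that no Routh-type test can replace it. For (b), the reduction from sums of square roots is known (Goemans, 1997), and Ramana (1997) placed the problem in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals. Part (iii) shows that it has no polynomial arithmetic algorithm if factoring is hard. This does not conflict with the square-root algorithm of Tiwari (1992), whose operation count grows with the bit length.

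The last assertion of Theorem 4.1 also fails at rank $n-1$.

**Example 5.1.** Let $k=2$, and put
$$X_0=\begin{bmatrix}1&2\\2&-2\end{bmatrix},\qquad v=w-X_0\xi,$$
$$Y=\begin{bmatrix}v_1+v_2+2\xi_1-2\xi_2\\v_1-v_2\\\xi_2\end{bmatrix},\qquad U=\begin{bmatrix}v_1+v_2-2\xi_1+2\xi_2\\v_1-v_2\\12\xi_2\end{bmatrix}.$$
Then (5.1) has five states and integer coefficients. Expanding $\sigma$ gives the form in Lemma 5.1, with
$$\theta=2,\qquad D=\operatorname{diag}(\sqrt3,2\sqrt3),\qquad X_+=4\begin{bmatrix}\sqrt3-1&-2\\-2&2\sqrt3+2\end{bmatrix}.$$
The matrix $X_+$ is semidefinite of rank one. If $X_+\xi=0$ and $Y=0$, then successively $\xi_2=0$, $\xi_1=0$ and $w=0$. So the system is pH.

Every certificate has $0\le X\le X_+$, and hence $X=\lambda X_+$. The value $\lambda=0$ is excluded because $\sigma=-4$ at $\xi=(1,0)$, $v=0$. Therefore $X_{11}/X_{12}=(1-\sqrt3)/2$ in every pH representation, and none is rational.

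## 6 Conclusion

For every descriptor system that output feedback can make regular, the existence of a pH representation can be decided, and a representation computed, in strongly polynomial time. A single common null vector of $E$, $A$ and $C$ rules out direct tests. If factoring is hard, it also rules out every test with polynomially many arithmetic operations. The algorithm given here assumes exact arithmetic and has a large polynomial exponent. An efficient, numerically stable version remains to be found.

## Appendix A. Proof of Lemma 2.2

We store a weighted sum of polynomial squares through its kernel $\sum_i\lambda_if_i(y)f_i(y')$, whose coefficient matrix is semidefinite. Sums and products of kernels are again kernels, and so are their remainders modulo $p(y)$ and $p(y')$ for any polynomial $p$. The squares are recovered by (T1). Hence polynomially many such sums can be added or multiplied directly.

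Clearing the denominator of $f$ and removing square factors leaves a nonnegative constant times a monic polynomial $p$ without real roots. If $p$ shares a nonconstant factor with one of its nonzero derivatives, split $p$ and repeat on both factors. There are fewer than $\deg p$ splittings. All polynomials that arise are monic divisors of the first, so Mignotte's bound controls their lengths.

We may thus assume that $p$ has even degree $d\ge2$ and that $t_k=p^{(k)}/k!$ is a unit of $\mathbb R[y]/(p)$ for $1\le k\le d$. In particular, the roots of $p$ are simple. Let $\mathcal P$ be the set of weighted sums of squares in $\mathbb R[y]/(p)$. Steps 1–4 exhibit $-1$ as an element of $\mathcal P$, and Step 5 deduces the lemma.

*Step 1: A derivative with nonreal value.* Put $\delta=1/(16d^2)$. We prove a quantitative variant of Thom's lemma: for each root $z$, there is an index $k\ge1$ with
$$|\operatorname{Im}t_k(z)|\ge\delta|t_k(z)|.\tag{A.1}$$
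Let $h=z-\bar z$. The polynomial $\phi(v)=p(z+hv)$ has coefficients $\phi_j=t_j(z)h^j$. Its translate $\phi(v-1)=p(\bar z+hv)$ has coefficients $\psi_j=\overline{t_j(z)}h^j$. Put $R=4d^2$, and choose $l$ to maximize $|\phi_l|R^l$. Then $l\ge1$, and the binomial theorem gives
$$|\psi_{l-1}-\phi_{l-1}|\ge|\phi_l|\Bigl(l-\sum_{i\ge1}d^{i+1}R^{-i}\Bigr)\ge\frac{|\phi_l|}2\ge\frac{|\phi_{l-1}|}{2R}.$$
Since $\phi_0=\psi_0=0$ and $\phi_l\neq0$, we have $l\ge2$. So (A.1) holds with $k=l-1$.

*Step 2: A weighted square far from the positive axis.* Put $s_k=t_k^2$, so that $s_d=1$. A *monomial of degree $j$* is a formal product of $j$ factors from $s_1,\dots,s_d$. Fix a root $z$. For a monomial $\mu$, let $\hat\mu$ be the class of $\mu/|\mu(z)|$ modulo $p$.

For each root $z'$ in the upper half-plane, choose $k$ by (A.1) and put $\omega=s_k(z')$. Then
$$|r-\omega|\ge\delta(r+|\omega|)\quad\text{for all }r\ge0.$$
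Multiply the $d/2$ corresponding factors $(s_k-\omega s_d)(s_k-\bar\omega s_d)$. The product is a real combination $\sum e_\mu\mu$ of monomials of degree $d$, and it vanishes at every root of $p$. Substituting $|s_k(z)|$ for each $s_k$ in the formal product shows that the numbers $\alpha_\mu=e_\mu|\mu(z)|$ satisfy
$$\sum_\mu\alpha_\mu\hat\mu=0,\qquad \sum_\mu\alpha_\mu\ge\delta^d\sum_\mu|\alpha_\mu|>0.\tag{A.2}$$

This relation may have exponentially many terms, so we look for a short one. Start with $\mathcal B_0=\{1\}$. For $j=1,\dots,d$, consider the monomials $\mu=s_k\beta$ with $1\le k\le d$ and $\beta\in\mathcal B_{j-1}$. Apply Gaussian elimination to the matrix with columns $\hat\mu$, always pivoting on an entry of largest modulus in the current nonzero row. Let $\mathcal B_j$ be the set of pivot monomials. Back substitution gives, for each column,
$$\hat\mu=\sum_{\beta\in\mathcal B_j}\gamma_\beta\hat\beta,\qquad\sum_\beta|\gamma_\beta|\le2^d.\tag{A.3}$$

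Put $\varepsilon=\delta^d2^{-d^2-1}$. We claim that one of the relations (A.3) has $|1-\sum_\beta\gamma_\beta|>\varepsilon$. Suppose not. Since $\widehat{\mu\nu}=\hat\mu\hat\nu$, induction expands every normalized monomial of degree $j$ in the basis $\{\hat\beta:\beta\in\mathcal B_j\}$. The coefficients have absolute sum at most $2^{jd}$, and their sum is within $\varepsilon2^{jd}$ of $1$. Apply to (A.2) the linear functional that equals $1$ on each $\hat\beta$, $\beta\in\mathcal B_d$. This gives
$$0\ge(\delta^d-\varepsilon2^{d^2})\sum_\mu|\alpha_\mu|>0,$$
a contradiction.

Write the relation just found as $\mu\equiv\sum c_\beta\beta\pmod p$. All monomials are squares of units, so $g_\beta=|c_\beta|\beta/\mu$ lies in $\mathcal P$. Moreover,
$$\gamma_\beta=\operatorname{sign}(c_\beta)\,|g_\beta(z)|,\qquad 1=\sum_\beta\operatorname{sign}(c_\beta)\,g_\beta(z).$$
Hence some $g=g_\beta$ satisfies $\bigl|g(z)-|g(z)|\bigr|>\varepsilon/d$. With $\rho=\varepsilon/(2d)$, it follows that
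$$|g(z)|\le2^d,\qquad\operatorname{dist}\bigl(g(z),[0,\infty)\bigr)\ge\rho.\tag{A.4}$$

*Step 3: Treating all roots without computing them.* Put
$$\kappa=\rho^2/4,\qquad N=10d,\qquad\tau=\kappa N^{-2d^2-1}2^{-d-2}.$$
Given $z$, perform the eliminations, search the resulting elements $g_\beta$ for a $g$ satisfying (A.4), and find $c\in\mathbb Q(i)$ with $|c-g(z)|\le\tau$ by bisection. This takes $d^{O(1)}$ tests.

Row operations commute with column scaling, so the eliminations can be performed on the unscaled columns. A pivot comparison then compares numbers of the form $a^2|\nu(z)|^2$ and $b^2|\mu(z)|^2$. Thus $z$ enters the whole procedure only through the signs of polynomials of degree $d^{O(1)}$ in $\operatorname{Re}z$ and $\operatorname{Im}z$.

Run the procedure symbolically. At each test, retain those outcomes which, together with the earlier ones, are attained at some root of $p$. This is decided by (T3), and at most $d$ branches are alive at any time. Only lists of monomials pass from one elimination to the next, so lengths do not accumulate.

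We obtain directly at most $d$ pairs $(g,c)$. Every root $z$ satisfies (A.4) and $|c-g(z)|\le\tau$ for at least one of them.

*Step 4: Representing $-1$.* For each pair, put $q=(g-c)(g-\bar c)$. Then $q-\kappa\in\mathcal P$. Indeed, $c$ has distance at least $\rho/2$ from $[0,\infty)$, so we can use
$$(g-\operatorname{Re}c)^2+\bigl((\operatorname{Im}c)^2-\kappa\bigr)\quad\text{or}\quad g^2-2(\operatorname{Re}c)g+(|c|^2-\kappa),$$
according as $\operatorname{Re}c\ge0$ or $\operatorname{Re}c<0$.

There are at most $d^2$ values $|q(z)|$, taken over all pairs and all roots. The intervals $(\eta/N,\eta N)$ with $\eta=\kappa N^{-2j}$, $0\le j\le d^2$, are disjoint. Using (T3), select one that contains none of these values. For each pair, set
$$\varphi=(q/\kappa-1)(1+q/\eta)^{-2}\in\mathcal P.$$
Since $\eta\le\kappa$ and $N\ge20$, we have
$$|\varphi(z)+1|\le4/N\ \text{ if }|q(z)|\le\eta/N,\qquad|\varphi(z)|\le4/N\ \text{ if }|q(z)|\ge\eta N.$$
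At every root, the first case occurs for at least one pair, because its own pair has $|q(z)|\le2^{d+2}\tau\le\eta/N$. The sum $S\in\mathcal P$ of all the $\varphi$ therefore satisfies
$$\operatorname{Re}S(z)\le-1+4d/N<0\quad\text{at every root }z.$$

The characteristic polynomial $\sum_j\chi_jw^j$ of multiplication by $S$ is thus Hurwitz, and all $\chi_j$ are positive. The Cayley–Hamilton theorem gives
$$-1\equiv\sum_{j\ge1}\frac{\chi_j}{\chi_0}S^j\in\mathcal P.$$

*Step 5: From $-1$ to $p$.* This step was suggested by the determinant formula for the spinor norm (Zassenhaus, 1962).

Let $v(y)=(1,y,\dots,y^{d-1})^T$. By Step 4, we have a kernel for $-v^Tv$ modulo $p$. Adding $I$ to its coefficient matrix gives $H>0$ with $v^THv\equiv0\pmod p$. Let $Z$ be the companion matrix for which $v(z)^TZ=zv(z)^T$ at every root. We claim that
$$Z\Omega-\Omega Z^T=H,\qquad\Omega^T=-\Omega\tag{A.5}$$
has a real solution.

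Let $V$ be the Vandermonde matrix with rows $v(z_i)^T$. The first equation becomes
$$(z_i-z_j)(V\Omega V^T)_{ij}=(VHV^T)_{ij}.$$
The right side is symmetric and has zero diagonal. So there is a complex skew-symmetric solution, and its real part solves (A.5). We compute a solution by (T1).

Put $M(y)=(Z-yI)\Omega$. Then $M+M^T=H$ and $\det M=p\det\Omega$. The leading principal minors $m_k(y)$ of $M$ are therefore positive on $\mathbb R$, and $\det\Omega>0$. Let $w_k(y)$ be the last column of the adjugate of the leading $k\times k$ block, padded with zeros. With $m_0=1$,
$$w_k^THw_k=2w_k^TMw_k=2m_km_{k-1}.$$
Multiplying these identities gives
$$p=\frac{\prod_{k=1}^dw_k^THw_k}{2^d\,\det\Omega\,(m_1\cdots m_{d-1})^2}.$$
Each factor of the numerator has the kernel $w_k(y)^THw_k(y')$. Their product yields the required decomposition. The construction consists of a fixed number of direct stages, which proves the lemma. ∎
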